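\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universally consistent predictive distributions\\from blocks of equal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short elementary proof of Vovk's theorem
  that universally consistent conformal predictive systems exist.
  Responses are ranked inside blocks of equal size,
  which makes the conformal predictive distribution explicit.
  The proof covers all bounded measurable test functions,
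  and not only the continuous ones.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A conformal predictive system turns training data and a new predictor
into a distribution function for the unknown response,
and this forecast is exactly calibrated whenever the observations are IID.
Such systems were defined by Vovk, Shen, Manokhin, and Xie \cite{VSMX},
following work on predictive distributions in parametric statistics \cite{SH,SLX}.
Calibration alone does not make a forecast informative,
but Vovk \cite[Theorem~31]{V17} proved that it is compatible with universal consistency:
a single conformal predictive system can approach the true conditional distribution of the response,
whatever the law of the data.
See \cite{V19,V22} for later accounts
and \cite[Section~7]{VPNMG} for split and cross-conformal analogues.
Our comparisons are with the text of \cite{V17};
we know of no proof of the theorem along different lines.

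The system of \cite{V17} scores each observation
by the normalized rank of its response within a histogram cell.
A conformal p-value compares the test score with the scores in \emph{all} cells,
and the cells contain different, random, numbers of observations.
Most of the work goes into showing that this pooling does little harm.
It requires showing that sparse cells are rare,
truncating and discretizing the response,
comparing two distribution functions on the resulting grid,
and choosing five parameters in the right order.

We remove the need for that work by changing the system.
Sort the observations, the test one included, by their predictors,
and cut the list into blocks of the same size $m$.
Every block then has the same set of ranks, $\{0,\ldots,m-1\}$,
so comparing the test rank with all blocks is the same as comparing it with its own block.
Apart from a vanishing amount of mass,
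the predictive distribution is therefore the empirical distribution of the training responses in that block,
and it only remains to estimate an average.
Continuity of the test function is never used,
so the conclusion is stronger than the original one.

Several ingredients are borrowed.
From \cite{V17} come the reduction to the real line,
the use of local ranks with lexicographic tie-breaking,
the sign of the response as a default score,
and the way of checking monotonicity.
Blocks of equal size are the classical statistically equivalent blocks
(see \cite[Chapter~21]{DGL} and \cite{LN}),
and our treatment of the block average follows the pattern of Stone's argument \cite{Stone}.
Bins have been used for conformal predictive distributions in \cite{BJL,AGHKZ,Toccaceli},
where the forecast is computed within one bin.
The contribution of this note is the observation that equal blocks
let the ordinary, pooled, conformal transducer reproduce such a forecast (Lemma~\ref{lem:atoms}),
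and the proof that results from it.

Sections~\ref{sec:RPD} and~\ref{sec:CPS} recall the definitions and state the theorem.
The system is constructed in Section~\ref{sec:block}
and shown to be universally consistent in Section~\ref{sec:proof}.
Section~\ref{sec:conclusion} mentions two questions left open.

\begin{remark}\label{rem:facts}
  Beyond elementary probability, we rely on two textbook facts.
  \begin{itemize}
  \item[(a)]
    Each standard Borel space is isomorphic, as a measurable space, to a Borel subset of $[0,1]$
    \cite[Theorem~15.6]{Kechris}.
  \item[(b)]
    For each Borel probability measure $\mu$ on $[0,1]$,
    the continuous functions are dense in $L^1(\mu)$ \cite[Theorem~A.1]{GKKW}.
    By piecewise linear interpolation, so are the Lipschitz functions.
  \end{itemize}
  No result on conformal prediction or on the consistency of any estimator is assumed.
\end{remark}

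\section{Randomized predictive distributions}
\label{sec:RPD}

Our definitions are those under which the theorem is stated in \cite[Section~9]{V17}.
An \emph{observation} $(x,y)\in\mathbf{Z}:=\mathbf{X}\times\R$
has a \emph{predictor} $x$, from a measurable space $\mathbf{X}$, and a \emph{response} $y$.
Attaching a tie-breaking number $\theta\in[0,1]$ gives an \emph{extended observation} $\zeta=(x,y,\theta)$.
In all probabilistic statements,
the $\zeta_i=(x_i,y_i,\theta_i)$, $i=1,\ldots,n+1$, have law $P\times U$,
a further number $\tau$ has law $U$, and all of these are independent.
Here $P$ is a probability measure on $\mathbf{Z}$ and $U$ is uniform on $[0,1]$.
The words ``increasing'' and ``decreasing'' are meant in the weak sense.

\begin{definition}
  Let $Q(\zeta_1,\ldots,\zeta_{n+1},\tau)\in[0,1]$ be a measurable function, defined for all $n\ge1$.
  Its \emph{predictive distribution} is
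  \[
    Q_n(y)=Q_n(y,\tau):=Q\bigl(\zeta_1,\ldots,\zeta_n,(x_{n+1},y,\theta_{n+1}),\tau\bigr),
    \qquad y\in\R.
  \]
  We call $Q$ a \emph{randomized predictive system} when the following hold for every $n$.
  \begin{itemize}
  \item[R1]
    For all values of $\zeta_1,\ldots,\zeta_n,x_{n+1},\theta_{n+1}$,
    the function $Q_n(y,\tau)$ is increasing in $y$ and in $\tau$,
    with $Q_n(y,0)\to0$ as $y\to-\infty$ and $Q_n(y,1)\to1$ as $y\to\infty$.
  \item[R2]
    For every $P$, the random variable $Q_n(y_{n+1},\tau)$ has law $U$.
  \end{itemize}
\end{definition}

Integrals against $Q_n$ are taken with respect to the measure $\bar Q_n$
given by $\bar Q_n((u,v]):=Q_n(v+)-Q_n(u+)$.
Its total mass is at most $1$.

\begin{definition}
  A randomized predictive system is \emph{universally consistent} when,
  for every $P$ and every bounded continuous $f:\R\to\R$,
  \begin{equation}\label{eq:goal}
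    \int f\dd Q_n-g(x_{n+1})\to0
    \quad\text{in probability as $n\to\infty$},
  \end{equation}
  where $g(x):=\Expect_P(f(y)\mid x)$.
\end{definition}

\section{Universally consistent conformal predictive systems}
\label{sec:CPS}

\begin{definition}
  A \emph{randomized conformity measure} is a real-valued measurable function $A(\zeta_1,\ldots,\zeta_{n+1})$,
  defined for all $n\ge1$ and symmetric in its first $n$ arguments.
  Given $y\in\R$, the \emph{conformity score} $\alpha_i^y$, $i=1,\ldots,n+1$, is the value of $A$ on the sequence
  $\zeta_1,\ldots,\zeta_n,(x_{n+1},y,\theta_{n+1})$ with its $i$th term moved to the end.
  The \emph{conformal transducer} of $A$ is given by
  \begin{equation}\label{eq:Q}
    Q_n(y,\tau)
    :=
    \frac{1}{n+1}\sum_{i=1}^{n+1}
    \left(1_{\{\alpha_i^y<\alpha_{n+1}^y\}}+\tau1_{\{\alpha_i^y=\alpha_{n+1}^y\}}\right).
  \end{equation}
  If it satisfies R1 and R2, it is a \emph{conformal predictive system}.
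\end{definition}

The first sentence of the following theorem is the main result of \cite{V17}.

\begin{theorem}\label{thm:main}
  Every standard Borel predictor space $\mathbf{X}$ admits a universally consistent conformal predictive system.
  Moreover, the system can be chosen so that \eqref{eq:goal} holds
  for every $P$ and every bounded measurable $f$.
\end{theorem}

\section{Block conformal predictive systems}
\label{sec:block}

By Remark~\ref{rem:facts}(a) we may assume $\mathbf{X}\subseteq[0,1]$.
Put $m:=\lceil\sqrt{n+1}\,\rceil\ge2$.
Pairs of numbers are compared lexicographically.

\begin{definition}\label{def:block}
  Given $\zeta_1,\ldots,\zeta_{n+1}$, let $p_i:=|\{j:(x_j,\theta_j)<(x_i,\theta_i)\}|$,
  and group the indices $i$ by the value of $\lfloor p_i/m\rfloor$.
  The groups with exactly $m$ elements are the \emph{blocks}.
  Let $I_i$ consist of the other $m-1$ members of the block of $i$,
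  with $I_i:=\emptyset$ if $i$ is in no block, and set
  \begin{equation}\label{eq:score}
    \alpha_i:=
    \begin{cases}
      \left|\{j\in I_i:(y_j,\theta_j)<(y_i,\theta_i)\}\right| & \text{if $i$ is in a block}\\
      (m-1)1_{\{y_i>0\}} & \text{otherwise}.
    \end{cases}
  \end{equation}
  The \emph{block conformity measure} is $A(\zeta_1,\ldots,\zeta_{n+1}):=\alpha_{n+1}$.
\end{definition}

If the $\theta_i$ are distinct, as they are almost surely,
the blocks are simply $\lfloor(n+1)/m\rfloor$ consecutive runs of length $m$ in the sorted data.
The function $A$ is measurable, being determined by finitely many comparisons.
Relabelling the extended observations relabels the blocks and the $\alpha_i$ in the same way.
So $A$ is a randomized conformity measure,
and its conformity scores $\alpha_i^y$ are the numbers \eqref{eq:score} computed with $y_{n+1}:=y$.
From now on $Q$ is its conformal transducer.

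\begin{lemma}\label{lem:valid}
  $Q$ is a conformal predictive system, and each addend in \eqref{eq:Q} is increasing in $y$.
\end{lemma}

\begin{proof}
  The blocks do not depend on $y$,
  so $\alpha_{n+1}^y$ is increasing in $y$ and all other scores are decreasing in $y$.
  Hence each addend is increasing in $y$, and it is clearly increasing in $\tau$.
  All scores lie in $\{0,\ldots,m-1\}$,
  and $\alpha_{n+1}^y$ equals $0$ for $y$ near $-\infty$ and $m-1$ for $y$ near $\infty$.
  This gives R1.

  The argument for R2 is the usual one \cite{VGS}.
  Fix the data, take $y=y_{n+1}$,
  and in \eqref{eq:Q} replace $\alpha_{n+1}^y$ by the score of a uniformly random index.
  A value that is shared by $b$ scores and exceeds $a$ scores is drawn with probability $b/(n+1)$,
  and \eqref{eq:Q} is then uniform on $[a/(n+1),(a+b)/(n+1)]$.
  These intervals tile $[0,1]$, so the result has law $U$.
  When the data are random, exchangeability shows that the replacement does not change the law.
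\end{proof}

The next lemma is where equal sizes are used.
Write
\[
  I:=I_{n+1},
  \qquad
  w:=\frac{\lfloor(n+1)/m\rfloor}{n+1},
  \qquad\text{so that}\qquad
  1-\frac{m}{n+1}\le wm\le1,
\]
and let $\delta_y$ be the unit mass at $y$.

\begin{lemma}\label{lem:atoms}
  If the $\theta_i$ are distinct, the measure $R:=\bar Q_n-w\sum_{j\in I}\delta_{y_j}$ is nonnegative.
\end{lemma}

\begin{proof}
  We may assume $I\ne\emptyset$.
  For every $y$, each block carries each of the scores $0,\ldots,m-1$ exactly once,
  and so contributes $\alpha_{n+1}^y+\tau$ to the sum in \eqref{eq:Q}.
  The addends outside the blocks are increasing in $y$.
  Therefore $Q_n(y)-w\alpha_{n+1}^y$ is increasing in $y$.
  By \eqref{eq:score}, $y\mapsto\alpha_{n+1}^y$ is the sum over $j\in I$ of a unit step at $y_j$,
  so the measure defined by this increasing function is $R$.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:main}}
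\label{sec:proof}

Fix $P$ and a bounded measurable $f$.
Rescale so that $|f|\le1$, and take a version of $g$ with $|g|\le1$.
By the definition of $R$, the left-hand side of \eqref{eq:goal} is $S_1+S_2+S_3$, where
\begin{gather*}
  S_1:=\int f\dd R-(1-w|I|)\,g(x_{n+1}),\\
  S_2:=w\sum_{j\in I}\bigl(f(y_j)-g(x_j)\bigr),
  \qquad
  S_3:=w\sum_{j\in I}\bigl(g(x_j)-g(x_{n+1})\bigr).
\end{gather*}

By Lemma~\ref{lem:atoms}, $R$ is almost surely a nonnegative measure of mass at most $1-w|I|$,
whence $|S_1|\le2(1-w|I|)$.
By exchangeability, $n+1$ is in a block with probability $wm$, and so $\Expect|I|=wm(m-1)$.
Thus
\begin{equation}\label{eq:S1}
  \Expect|S_1|
  \le
  2\left(1-(wm)^2\Bigl(1-\frac1m\Bigr)\right)
  \le
  \frac{4m}{n+1}+\frac2m.
\end{equation}

Given all the $x_i$ and $\theta_i$, the set $I$ is fixed,
and the terms $f(y_j)-g(x_j)$ are independent with mean $0$ and variance at most $1$.
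Thus
\begin{equation}\label{eq:S2}
  \Expect|S_2|\le\sqrt{\Expect S_2^2}\le w\sqrt m\le\frac{1}{\sqrt m}.
\end{equation}

Finally, let $h:[0,1]\to\R$ be Lipschitz with constant $L$ and put $d:=|g-h|$, so that
$|g(x_j)-g(x_i)|\le d(x_j)+d(x_i)+L|x_j-x_i|$.
Sum this over the ordered pairs $(i,j)$ with $j\in I_i$.
Each index occurs in at most $2m$ pairs, and each block contains at most $m^2$ pairs.
The predictors of different blocks span subintervals of $[0,1]$ with disjoint interiors,
whose lengths add up to at most $1$.
Hence
\[
  \sum_{i=1}^{n+1}\sum_{j\in I_i}|g(x_j)-g(x_i)|
  \le
  2m\sum_{i=1}^{n+1}d(x_i)+Lm^2.
\]
By exchangeability, the $n+1$ inner sums on the left have the same expectation.
Taking expectations and multiplying by $w/(n+1)$ gives
\begin{equation}\label{eq:S3}
  \Expect|S_3|\le2\Expect d(x_1)+\frac{Lm}{n+1}.
\end{equation}

Adding \eqref{eq:S1}--\eqref{eq:S3}, we obtain
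\begin{equation}\label{eq:bound}
  \Expect\left|\int f\dd Q_n-g(x_{n+1})\right|
  \le
  \frac{1}{\sqrt m}+\frac2m+\frac{(L+4)m}{n+1}+2\Expect|g(x_1)-h(x_1)|.
\end{equation}
The last term does not depend on $n$,
and Remark~\ref{rem:facts}(b) lets us choose $h$ making it as small as we like.
For that $h$, the other terms tend to $0$ as $n\to\infty$.
So the convergence in \eqref{eq:goal} holds in mean, and hence in probability.
Together with Lemma~\ref{lem:valid}, this proves the theorem.
\qed

\begin{remark}\label{rem:rate}
  The derivation of \eqref{eq:bound} is valid for any block size $m\ge2$.
  If $\mathbf{X}=[0,1]$ and $g$ is itself Lipschitz,
  the choices $h:=g$ and $m:=\lceil(n+1)^{2/3}\rceil$ give a mean error of $O(n^{-1/3})$.
  This is an upper bound for one case of the question about rates raised in \cite[Section~12]{V17}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

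With blocks of equal size, a conformal predictive distribution is a local empirical distribution
up to a remainder of small mass,
and universal consistency reduces to a bound on the variance and the bias of one average.
Two questions are not addressed here.
\begin{itemize}
\item
  Embedding $\R^d$ in $[0,1]$ disregards its geometry.
  Which rates can be attained with equal blocks that respect it?
\item
  Can the block size be selected using the responses, so as to adapt to unknown smoothness,
  without losing the monotonicity required by R1?
\end{itemize}

\end{document}
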